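# A parameter-free conjugate gradient method nearly as fast as every stable SOR scheme for generalized least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A preconditioned conjugate gradient method is given for consistent positive semidefinite systems with $p$ nonsingular diagonal blocks, such as the reduced system of a generalized least squares problem. Its preconditioner consists of $O(\log p)$ SOR sweeps whose parameters depend only on $p$. We compare it with all schemes that form affine combinations of forward and backward SOR sweeps and never increase the energy norm of the error on any positive definite system. Their parameters may vary from sweep to sweep and may be tuned to the given matrix. If such a scheme halves every error in $k$ sweeps, the conjugate gradient method does so, in exact arithmetic, in $O(k\log p\,\log\log p)$ sweeps. No cyclicity, sign pattern or bound on the condition number is assumed. For stable schemes with prescribed coefficients, the factor $\log p$ cannot be avoided. Conjugate gradients with Jacobi or optimally tuned SSOR preconditioning can be arbitrarily slower than the Gauss–Seidel method.

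*Keywords:* Preconditioned conjugate gradient method; SOR; Generalized least squares problems

*AMS classifications:* 65F10, 65F20

## 1. Introduction

In the formulation of Paige [12], the generalized least squares problem reads

$$\min_{x,v}\|v\|_2\quad\text{s.t.}\quad Ax+Bv=b,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $n<m$ and the covariance matrix $W=BB^T$ may be singular. Suppose that the first $n$ rows of $A$ form a nonsingular matrix $A_1$. Call the other rows $A_2$, and split $b$ and $W$ accordingly. Yuan and Iusem [17] reduce the problem to

$$Ey=c,\qquad E=\begin{pmatrix}P&-I\end{pmatrix}W\begin{pmatrix}P^T\\-I\end{pmatrix},\quad c=b_2-Pb_1,\quad P=A_2A_1^{-1}.\tag{1.2}$$

The matrix $E$ is positive semidefinite, and (1.2) is consistent whenever (1.1) is feasible.

The reason given in [17] for using conjugate gradients (CG) is that they should be as fast as SOR without needing a relaxation parameter. Freund [5] proved such a comparison for ordinary least squares. The generalized problem is treated in [17], following a conjecture of Björck. These arguments, like the comparison of SOR with Chebyshev iteration by Golub and Varga [6], depend on a cyclic splitting. It places the SOR iterates in a Krylov subspace that does not depend on the parameter.

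Without cyclicity that argument is unavailable, as is Young's formula for the best parameter [16]. There are bounds under sign conditions [14], an identity for the norm of one sweep [15], and condition number bounds for given and random orderings [11]. CG has long been combined with symmetric sweeps [1, 3], but for a parameter supplied by the user. Khodak et al. [9] learn that parameter from a sequence of systems. Shao [13] obtains a parameter-free method by averaging sweeps with $\omega=2$. To our knowledge, no single method has been shown to compete, on every matrix, with all parameter sequences and their accelerations.

Here we give such a method. Let $E$ be any symmetric positive semidefinite matrix, partitioned into at most $p$ block rows and columns. Write $E=D+L+L^T$, where $D$ is block diagonal and $L$ is strictly block lower triangular. We assume throughout that $D$ is positive definite and that $c\in\operatorname{range}E$. A *forward sweep* with parameter $\omega\in(0,2]$ is the map

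$$y\mapsto y+(D/\omega+L)^{-1}(c-Ey).$$

A *backward sweep* has $L^T$ in place of $L$. The competing methods are the following.

**Algorithm 1.1** (SOR scheme of length $k$).

(1) Fix $k$ directions, parameters $\omega_1,\dots,\omega_k\in(0,2]$, and real numbers $a_{ij}$, $0\le j<i\le k+1$, with $\sum_j a_{ij}=1$. Set $y_0=y^{(0)}$.

(2) For $i=1,\dots,k$, obtain $y_i$ by applying the $i$th sweep to $\sum_{j<i}a_{ij}y_j$.

(3) Return $y_{\rm SOR}=\sum_{j\le k}a_{k+1,j}y_j$.

Let $\Gamma\ge1$. We call the scheme *$\Gamma$-stable* if, with the data of step (1) held fixed,

$$\|y_{\rm SOR}-y^*\|_E\le\Gamma\|y^{(0)}-y^*\|_E$$

for every positive definite system of every order, partitioned into $1\times1$ blocks, and every $y^{(0)}$. Here $y^*$ denotes a solution. Nothing is required of the intermediate vectors. The following schemes are 1-stable:

- SOR and SSOR with any sequence of parameters;
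- Chebyshev acceleration of SSOR for an iteration spectrum in $[0,a]$, with any $0<a<1$;
- compositions and averages of these, including the averaged reflection sweeps of [13].

Our main result is Theorem 4.4. Suppose that some $\Gamma$-stable scheme of length $k$ halves every error for the given $E$. Then Algorithm 2.2 reduces every error by a factor $\varepsilon\le1/2$ within

$$O\big(\Gamma k\,\log p\,\log\log p\,\log(1/\varepsilon)\big)$$

sweeps. The scheme may be designed with full knowledge of $E$, while the parameters of Algorithm 2.2 depend only on $p$. The theorem also gives a comparison for each individual starting vector, with an additive term. Our sweeps act on (1.2), whereas those of [5, 17] act on an augmented system, so the statements of those papers are not special cases of ours.

Section 2 describes the algorithm and Section 3 bounds its error. Section 4 proves a lower bound for all stable schemes and deduces the comparison. Section 5 shows that stable schemes with prescribed coefficients must lose a factor $\log p$, and that the classical preconditioners admit no comparison with a constant factor. Section 6 contains some remarks.

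We write $\|y\|_E=(y^TEy)^{1/2}$, and $\|\cdot\|$ for the Euclidean and spectral norms. Arithmetic is exact. Logarithms inside $O(\cdot)$ are taken to be at least 1.

## 2. Preconditioned conjugate gradient algorithm

It is convenient to use the parameter $\tau=1/\omega-1/2\in[0,\infty)$. Put

$$s=\lceil\log_{16}(2p)\rceil,\qquad J=2s+1,\qquad \ell=1+\lceil\log_2J\rceil.\tag{2.1}$$

Thus $J=O(\log p)$ and $3\le\ell=O(\log\log p)$. The preconditioner performs sweeps with $\tau=16^i$, $|i|\le s$. It arranges them in a binary tree and damps slightly at every node.

**Algorithm 2.1** (Cycle$(\mathcal I,y)$, for an interval $\mathcal I$ of integers).

(1) If $\mathcal I=\{i\}$, obtain $\hat y$ from $y$ by a forward sweep with $\tau=16^i$.

(2) Otherwise let $\mathcal I'$ consist of the first $\lceil|\mathcal I|/2\rceil$ elements of $\mathcal I$, and $\mathcal I''$ of the rest. Set $\hat y=\text{Cycle}(\mathcal I'',\text{Cycle}(\mathcal I',y))$.

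(3) Return $\ell^{-1}y+(1-\ell^{-1})\hat y$.

The *reverse cycle* uses backward sweeps and treats $\mathcal I''$ before $\mathcal I'$. Let $Cg$ be the result of applying the cycle and then the reverse cycle, both for $\mathcal I=\{-s,\dots,s\}$, to the system $Ez=g$ with starting vector $0$. This costs $2J$ sweeps.

**Algorithm 2.2.**

(1) Choose $y^{(0)}$. Set $g^{(0)}=c-Ey^{(0)}$ and $w^{(0)}=z^{(0)}=Cg^{(0)}$.

(2) For $j=0,1,\dots$, as long as $g^{(j)}\ne0$, compute

$$\lambda_j=\frac{\langle g^{(j)},z^{(j)}\rangle}{\langle w^{(j)},Ew^{(j)}\rangle},\qquad y^{(j+1)}=y^{(j)}+\lambda_jw^{(j)},\qquad g^{(j+1)}=g^{(j)}-\lambda_jEw^{(j)},$$

$$z^{(j+1)}=Cg^{(j+1)},\qquad w^{(j+1)}=z^{(j+1)}+\frac{\langle g^{(j+1)},z^{(j+1)}\rangle}{\langle g^{(j)},z^{(j)}\rangle}\,w^{(j)}.$$

(3) For problem (1.1), recover $x$ from $A_1x=b_1+(W_{11}P^T-W_{12})y$, with $y$ the last iterate.

For the analysis we scale by $D^{-1/2}$, so that $D=I$. Factor $E=VV^T$, where $V$ has full column rank, and set

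$$F=\tfrac12I+L,\qquad M_\tau=F+\tau I,\qquad G_\tau=I-V^TM_\tau^{-1}V.$$

We represent the error of $y$ by $e=V^T(y-y^*)$, so that $\|e\|=\|y-y^*\|_E$. A forward sweep multiplies $e$ by $G_\tau$, and a backward sweep multiplies it by $G_\tau^T$. Since $M_\tau+M_\tau^T=E+2\tau I$,

$$\|u\|^2-\|G_\tau u\|^2=2\tau\|M_\tau^{-1}Vu\|^2.\tag{2.2}$$

In particular $\|G_\tau\|\le1$.

The cycle therefore multiplies $e$ by a matrix $\Psi$ with $\|\Psi\|\le1$, and the reverse cycle multiplies it by $\Psi^T$. For the system $Ez=Vu$, the vector $z=0$ has error $-u$. Hence

$$Q:=V^TCV=I-\Psi^T\Psi,\qquad 0\preceq Q\preceq I.$$

We show in Section 3 that $Q$ is positive definite. Let $e^{(j)}$ be the error of $y^{(j)}$. Then $g^{(j)}=-Ve^{(j)}$ and $V^Tz^{(j)}=-Qe^{(j)}$. It follows that $Q^{-1/2}e^{(j)}$ and $Q^{-1/2}V^Tw^{(j)}$ are the errors and directions of ordinary CG for the matrix $Q$. Its minimization property [1] gives

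$$\|e^{(j)}\|=\min\{\|\chi(Q)e^{(0)}\|:\ \deg\chi\le j,\ \chi(0)=1\}.\tag{2.3}$$

This holds whether or not $E$ is singular.

## 3. Error bound

We measure the effect of a sweep on a vector $u$ by

$$\nu_\tau(u)=u^T(I-G_\tau)u\in[0,2\|u\|^2].$$

This quantity is the same for both directions. Two lemmas will show that $Q$ dominates all the forms $\nu_\tau$.

**Lemma 3.1.** *For every $\tau\ge0$ there is $\sigma\in\{16^i:|i|\le s\}$ such that $\nu_\tau(u)\le4\nu_\sigma(u)$ for all $u$.*

**Proof.** Put $[g]_\tau^2=g^TM_\tau^{-1}g$, so that $\nu_\tau(u)=[Vu]_\tau^2$. Both for $z=M_\tau^{-1}g$ and for $z=M_\tau^{-T}g$,

$$[g]_\tau^2=z^TM_\tau z=\tfrac12z^TEz+\tau\|z\|^2.\tag{3.1}$$

So $[\cdot]_\tau$ is a seminorm. It satisfies

$$[g]_\tau^2\le\min\{1/\tau,\,2p\}\,\|g\|^2.\tag{3.2}$$

The first bound follows from $\tau\|z\|^2\le[g]_\tau^2\le\|g\|\|z\|$. For the second, a vector supported in one block has $[g]_\tau^2=\|g\|^2/(\tau+\frac12)\le2\|g\|^2$, and we sum over the blocks by the triangle inequality. Also $\|F\|\le p$, since every block of $F$ has norm at most 1.

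We prove $[g]_\tau\le2[g]_\sigma$ in three cases, with $z=M_\sigma^{-1}g$ in each.

If $\tau\le16^{-s}$, take $\sigma=16^{-s}\le1/(2p)$. Write $g=M_\tau z+(\sigma-\tau)z$. By (3.1) and (3.2),

$$[M_\tau z]_\tau^2=z^TM_\tau z\le[g]_\sigma^2,\qquad[(\sigma-\tau)z]_\tau^2\le2p\sigma^2\|z\|^2\le[g]_\sigma^2,$$

and the triangle inequality applies.

If $\tau\ge16^s$, take $\sigma=16^s\ge\|F\|$. Then $\|g\|\le2\sigma\|z\|$, so

$$[g]_\tau^2\le\|g\|^2/\sigma\le4\sigma\|z\|^2\le4[g]_\sigma^2.$$

Otherwise choose $\sigma$ with $1/4\le\tau/\sigma\le4$. The resolvent identity and (3.1) give

$$[g]_\tau^2-[g]_\sigma^2=(\sigma-\tau)(M_\tau^{-T}g)^Tz\le\frac{|\sigma-\tau|}{\sqrt{\sigma\tau}}[g]_\tau[g]_\sigma\le\frac32[g]_\tau[g]_\sigma.$$

This again implies $[g]_\tau\le2[g]_\sigma$. □

In a plain product of sweeps, many small steps can move a vector far with little loss of norm before a given sweep acts on it. The damping in Algorithm 2.1 controls this drift. The same difficulty arises for sequences of quantum measurements [8]. The dyadic decomposition below is that of the Rademacher–Menshov inequality.

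**Lemma 3.2.** *For $\sigma\in\{16^i:|i|\le s\}$ and all $u$, we have $\nu_\sigma(u)\le6\ell^2\,u^TQu$.*

**Proof.** Put $\eta=1/\ell$ and $\rho=1-\eta$. The recursion tree has depth $\ell-1$. Each node $a$ acts on the error by

$$\Psi_a=\eta I+\rho H_a,\qquad\|H_a\|\le1.$$

At a leaf, $H_a$ is a sweep. At a node with first child $a'$ and second child $a''$, we have $H_a=\Psi_{a''}\Psi_{a'}$.

Give the root the input $u$, and let $u_a$ be the input received by node $a$. Define $\delta_a=\|u_a\|^2-\|\Psi_au_a\|^2$, so that $\delta_{\rm root}=u^TQu$. Expanding the square,

$$\delta_a=\rho\big(\|u_a\|^2-\|H_au_a\|^2\big)+\eta\rho\|u_a-H_au_a\|^2.\tag{3.3}$$

Both terms are nonnegative. The second term gives, at every node,

$$\|u_a-\Psi_au_a\|^2\le\ell\delta_a.\tag{3.4}$$

The first term gives, at every inner node,

$$\delta_a\ge\rho(\delta_{a'}+\delta_{a''}).\tag{3.5}$$

Let $a_0$ be the leaf with parameter $\sigma$. By (3.3),

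$$2\nu_\sigma(u_{a_0})=\|u_{a_0}\|^2-\|G_\sigma u_{a_0}\|^2+\|u_{a_0}-G_\sigma u_{a_0}\|^2\le\frac{\delta_{a_0}}{\eta\rho}\le2\ell\delta_{a_0}.\tag{3.6}$$

Follow the path from the root to $a_0$. Whenever it enters a second child, record the corresponding first child. This gives nodes $a_1,\dots,a_q$ with $q\le\ell-1$ and

$$u-u_{a_0}=\sum_{i=1}^q(u_{a_i}-\Psi_{a_i}u_{a_i}).$$

Applying (3.5) along the path, and using $\rho^{\ell-1}>1/3$, we obtain $\sum_{i=0}^q\delta_{a_i}\le3\delta_{\rm root}$.

Finally, $\sqrt{\nu_\sigma}$ is a seminorm bounded by $\sqrt2\,\|\cdot\|$. So (3.4), (3.6) and the Cauchy–Schwarz inequality give

$$\nu_\sigma(u)\le2\ell\Big(\sum_{i=0}^q\sqrt{\delta_{a_i}}\Big)^2\le6\ell^2\delta_{\rm root}.\qquad\square$$

Together, the lemmas give

$$\nu_\tau(u)\le24\,\ell^2\,u^TQu\qquad\text{for all }\tau\ge0\text{ and all }u.\tag{3.7}$$

Define

$$\mu(E)=\inf_{\|u\|=1}\ \sup_{\tau\ge0}\ \nu_\tau(u).$$

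By (3.1) the form $\nu_1$ is positive definite. Hence $\mu(E)>0$, and $Q$ is positive definite by (3.7).

**Theorem 3.3.** *The iterates of Algorithm 2.2 satisfy*

$$\|y^{(j)}-y^*\|_E\le2\exp\Big(-\frac{2j\sqrt{\mu(E)}}{5\ell}\Big)\|y^{(0)}-y^*\|_E.$$

**Proof.** If the spectrum of $Q$ lies in $[a,1]$, then (2.3) and the Chebyshev bound [1] give

$$\|e^{(j)}\|\le2\Big(\frac{1-\sqrt a}{1+\sqrt a}\Big)^j\|e^{(0)}\|\le2\exp(-2j\sqrt a)\,\|e^{(0)}\|.\tag{3.8}$$

By (3.7) we may take $a=\mu(E)/(25\ell^2)$. □

## 4. Comparison results

Fix a scheme of length $k$ with parameters $\tau_1,\dots,\tau_k$. Let $G_{(i)}$ be $G_{\tau_i}$ or its transpose, according to the direction of sweep $i$. The scheme multiplies the error by

$$\Phi=\sum_{q\ge0}\ \sum_{i_1<\dots<i_q}\gamma_{i_1\dots i_q}\,G_{(i_q)}\cdots G_{(i_1)}.\tag{4.1}$$

The real coefficients depend only on the scheme, and their sum is 1. Each sweep occurs at most once in each product.

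We shall bound $I-\Phi$ by deforming $F$ until a chosen vector is fixed by every sweep. The deformation destroys the triangular form of $F$. The first lemma shows that stability survives this.

**Lemma 4.1.** *Let the scheme be $\Gamma$-stable. Let $F$ be any real square matrix with $F+F^T=VV^T$, where $V$ has full column rank, and suppose that every $F+\tau_iI$ is nonsingular. Form (4.1) from the matrices $G_\tau=I-V^T(F+\tau I)^{-1}V$. Then $\|\Phi\|\le\Gamma$.*

**Proof.** Put $E=F+F^T$. Let $\tilde\Phi(F)$ be the expression (4.1) formed from $I-(F+\tau_iI)^{-1}E$ for forward sweeps and $I-(F+\tau_iI)^{-T}E$ for backward sweeps. Then $V^T\tilde\Phi(F)=\Phi V^T$, and $V^T$ is onto. So it suffices to prove

$$\|\tilde\Phi(F)y\|_E\le\Gamma\|y\|_E\qquad\text{for all }y.\tag{4.2}$$

Replacing $F$ by $F+\varepsilon I$ and letting $\varepsilon\downarrow0$, we may assume that $E$ is positive definite.

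Then $Y=(I-2F)(I+2F)^{-1}$ has norm less than 1. The function

$$f(z)=\tfrac12(I-zY)(I+zY)^{-1}$$

is analytic near the closed unit disc and has positive definite Hermitian part there. It satisfies $f(0)=\frac12I$ and $f(1)=F$.

Let $\psi$ be a matrix function analytic near the closed disc, with real Taylor coefficients. Denote by $T_K(\psi)$ the block lower triangular Toeplitz matrix formed from its first $K$ coefficients. The matrix $F_K=T_K(f)$ is lower triangular with diagonal entries $\frac12$. The matrix $E_K=F_K+F_K^T$ is positive definite, because its symbol $f+f^*$ is. Thus $\tilde\Phi(F_K)$ is the iteration matrix of the scheme for the system $E_K$ with $1\times1$ blocks. By stability, (4.2) holds for $F_K$ and $E_K$.

Let $\iota_Ky=K^{-1/2}(y,\dots,y)$. The coefficients of $\psi$ decay geometrically. Hence $\|T_K(\psi)\|$ is bounded in $K$, and

$$\|T_K(\psi)\iota_K-\iota_K\psi(1)\|\to0,\qquad\|T_K(\psi)^T\iota_K-\iota_K\psi(1)^T\|\to0.$$

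Apply this to $f$ and to $(f+\tau_iI)^{-1}$, noting that $(F_K+\tau_iI)^{-1}=T_K((f+\tau_iI)^{-1})$. We obtain

$$\|\tilde\Phi(F_K)\iota_K-\iota_K\tilde\Phi(F)\|\to0,\qquad\iota_K^TE_K\iota_K\to E.$$

Since $\|E_K\|$ is bounded, inequality (4.2) for $F_K$ and $\iota_Ky$ passes to the limit. □

The second tool is Bernstein's inequality for rational functions on the real line.

**Lemma 4.2.** *Let $a_1,\dots,a_q>0$, and let $R(t)$ be a real polynomial of degree at most $2q$ divided by $\prod_i(t^2+a_i^2)$. Then, for real $t$,*

$$|R'(t)|\le\sum_{i=1}^q\frac{2a_i}{t^2+a_i^2}\ \sup_{\mathbb R}|R|.$$

**Proof.** This is the inequality of [4] for the real line, with poles $\pm\mathrm{i}a_1,\dots,\pm\mathrm{i}a_q$. □

For a unit vector $u$, define the angle $\varphi_\tau(u)\in[0,\pi]$ by $\cos\varphi_\tau(u)=u^TG_\tau u$. Then $\nu_\tau=2\sin^2(\varphi_\tau/2)$, so

$$\varphi_\tau(u)\le\tfrac\pi2\sqrt{2\nu_\tau(u)}.\tag{4.3}$$

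The next theorem bounds the effect of a stable scheme by the sum of the angles of its sweeps, however large its coefficients are. Bounding a number of operations through a derivative inequality is the idea of the polynomial method in query complexity [2].

**Theorem 4.3.** *For every $\Gamma$-stable scheme, every system and every unit vector $u$,*

$$\|u-\Phi^Tu\|\le\Gamma\sum_{i=1}^k\varphi_{\tau_i}(u).\tag{4.4}$$

**Proof.** Write $\varphi_i=\varphi_{\tau_i}(u)$. If some $\varphi_i=\pi$, then (4.4) follows from $\|\Phi\|\le\Gamma$ and $1+\Gamma\le\pi\Gamma$. So assume that all $\varphi_i<\pi$.

For real $t$ put

$$S_t=I+(t-1)uu^T,\qquad\zeta=\frac{t^2-1}2,\qquad V_t=VS_t,\qquad F_t=F+\zeta\,Vuu^TV^T.$$

Then $F_t+F_t^T=V_tV_t^T$, and $V_t$ has full column rank for $t\ne0$. Let $N_i=I-G_{\tau_i}$ and

$$d_i(t)=1+\zeta\,u^TN_iu=\cos^2\frac{\varphi_i}2+t^2\sin^2\frac{\varphi_i}2>0.$$

By the Sherman–Morrison formula, $F_t+\tau_iI$ is nonsingular and

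$$I-V_t^T(F_t+\tau_iI)^{-1}V_t=I-S_t\Big(N_i-\frac{\zeta}{d_i(t)}N_iuu^TN_i\Big)S_t.\tag{4.5}$$

Let $\Phi(t)$ be the expression (4.1) formed from the matrices (4.5). Clearly $\Phi(1)=\Phi$. Since $S_0u=0$, each matrix (4.5) and its transpose fix $u$ when $t=0$. The coefficients in (4.1) sum to 1, so $\Phi(0)^Tu=u$. Lemma 4.1 gives $\|\Phi(t)\|\le\Gamma$ for $t\ne0$, and by continuity also for $t=0$.

Fix a unit vector $w$ and put $R(t)=u^T\Phi(t)w$. Each sweep occurs at most once in each product, so $R$ is a polynomial divided by $\prod_id_i(t)$. Since $|R|\le\Gamma$ on $\mathbb R$, the degree of the numerator does not exceed that of the denominator. The factors with $\varphi_i=0$ equal 1. Apply Lemma 4.2 to the others, with $a_i=\cot(\varphi_i/2)$:

$$|u^T\Phi w-u^Tw|=|R(1)-R(0)|\le\Gamma\sum_{\varphi_i>0}2\arctan\frac1{a_i}=\Gamma\sum_i\varphi_i.$$

Taking the supremum over $w$ proves (4.4). □

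We shall use the classical polynomials $\chi_j$ of degree $j$ (see, e.g., [10]) defined by

$$\chi_j(\sin^2\vartheta)=\frac{\sin(2j+1)\vartheta}{(2j+1)\sin\vartheta}.$$

They satisfy

$$\chi_j(0)=1,\qquad|\chi_j(\xi)|\le1,\qquad\sqrt\xi\,|\chi_j(\xi)|\le\frac1{2j+1}\qquad(0\le\xi\le1).\tag{4.6}$$

**Theorem 4.4.** *Let $Ey=c$ be a consistent positive semidefinite system with at most $p$ diagonal blocks, all nonsingular. Let $y^{(j)}$ be the iterates of Algorithm 2.2, which uses $2J$ sweeps per iteration, with $J$ and $\ell$ as in (2.1). Let $y_{\rm SOR}$ be the result of any $\Gamma$-stable scheme of length $k\ge1$ started at $y^{(0)}$.*

(a) *For every $j$,*

$$\|y^{(j)}-y^*\|_E\le\|y_{\rm SOR}-y^*\|_E+\frac{11\,\Gamma k\ell}{2j+1}\|y^{(0)}-y^*\|_E.$$

(b) *If the scheme halves every error for this $E$, that is, $\|\Phi\|\le1/2$, then*

$$\|y^{(j)}-y^*\|_E\le2\exp\Big(-\frac j{11\,\Gamma k\ell}\Big)\|y^{(0)}-y^*\|_E.$$

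*In particular, $\lceil16\,\Gamma k\ell\rceil$ iterations halve every error.*

**Proof.** Combine (4.4), (4.3) and (3.7). Since $\frac\pi2\sqrt{48}<11$,

$$\|(I-\Phi)^Tu\|\le11\,\Gamma k\ell\,\|Q^{1/2}u\|\qquad\text{for all }u.\tag{4.7}$$

Equivalently, $\|Q^{-1/2}(I-\Phi)\|\le11\Gamma k\ell$. Hence

$$e^{(0)}=\Phi e^{(0)}+Q^{1/2}w,\qquad\|w\|\le11\,\Gamma k\ell\,\|e^{(0)}\|.$$

Inserting $\chi_j$ in (2.3) and using (4.6) gives (a).

If $\|\Phi\|\le1/2$, the left side of (4.7) is at least $\|u\|/2$. Therefore

$$\lambda_{\min}(Q)\ge(22\,\Gamma k\ell)^{-2}.\tag{4.8}$$

Now (3.8) gives (b). The last statement follows from $11\ln4<16$. □

Part (a) holds for all parameter sequences at once. It therefore covers SOR with parameters and directions chosen adaptively, or with hindsight, for the particular right-hand side.

The same estimates determine, up to logarithmic factors, the best that 1-stable schemes can do on a given matrix.

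**Corollary 4.5.** *Let $h(E)$ be the least length of a 1-stable scheme that halves every error for $E$. Then*

$$\frac1{\pi\sqrt{2\mu(E)}}\le h(E)\le2J\Big\lceil\frac{5\ell}{\sqrt{\mu(E)}}\Big\rceil.$$

*Moreover, for each integer $h\ge1$ there is a single 1-stable scheme of length $44hJ\ell$ that halves every error for all $E$ with at most $p$ blocks and $h(E)\le h$.*

**Proof.** For a halving scheme of length $k$ and any unit vector $u$, (4.4) and (4.3) give

$$\tfrac12\le k\,\tfrac\pi2\sup_\tau\sqrt{2\nu_\tau(u)}.$$

This proves the lower bound.

The matrix $\chi_j(Q)$ is an affine combination of the powers $(\Psi^T\Psi)^i$, $0\le i\le j$. So it is the error matrix of a scheme of length $2Jj$ whose data depend only on $j$ and $p$. The scheme is 1-stable by (4.6), since $0\preceq I-\Psi^T\Psi\preceq I$ on every system, whatever its order. By (4.6) again, it halves every error once $j\ge\lambda_{\min}(Q)^{-1/2}$. The two upper bounds follow from (3.7) and (4.8). □

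## 5. Limits of the comparison

The single scheme in Corollary 4.5 loses a factor $O(\log p\log\log p)$ against tuned schemes. This is optimal up to the factor $\log\log p$.

**Theorem 5.1.** *Let $h\ge1$ and $p\ge8$ be integers, and put $K=\lfloor\log_4(p/2)\rfloor$. There are $K$ positive semidefinite matrices with unit diagonal and order at most $p$, each with $h(E)\le8h$ for $1\times1$ blocks, such that any $\Gamma$-stable scheme halving every error for all of them has length at least $hK/(56\Gamma)$.*

**Proof.** Put $\beta=1/h$ and let $q\in\{4,4^2,\dots,4^K\}$. Consider the regular polygon on the unit sphere with vertices

$$u_i=\Big(\beta\cos\frac{2\pi i}q,\ \beta\sin\frac{2\pi i}q,\ \sqrt{1-\beta^2}\Big)^T,\qquad i=0,\dots,q.$$

Its side length is $a\le2\pi\beta/q$. Define the unit vectors

$$v_0=(\sqrt{1-\beta^2},\,0,\,-\beta)^T,\qquad v_i=(u_{i-1}-u_i)/a\quad(1\le i\le q).$$

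Let the rows of $V$ be $q$ copies of $v_0^T$ followed by $v_1^T,\dots,v_q^T$. Then $E=VV^T$ has order $2q\le p$.

*A tuned scheme.* We have

$$V^TV=\tfrac q2\operatorname{diag}(1,1,0)+qv_0v_0^T\succeq\tfrac13q\beta^2I.$$

Indeed, the part in coordinates 1 and 3 has determinant $q^2\beta^2/2$ and trace $3q/2$. For $\tau=2q$ we have $\|M_\tau\|\le4q$, so (2.2) gives $I-G_\tau^TG_\tau\succeq\beta^2I/12$. By (4.6), the scheme with error matrix $\chi_{4h}(I-G_\tau^TG_\tau)$ is 1-stable and halves every error. Its length is $8h$.

*A slow vector.* Let $w$ have $q$ zero entries followed by $q$ entries equal to $a$. Then $V^Tw=u_0-u_q=0$. For $i\ge1$, the entry of $Fw$ in the row of $v_i$ is

$$v_i^T\big(u_0-\tfrac12(u_{i-1}+u_i)\big)=v_i^Tu_0.$$

The first $q$ entries are $0=v_0^Tu_0$. Thus $Vu_0=Fw=M_\tau w-\tau w$ for every $\tau\ge0$. By (3.1) and (3.2), $[Vu_0]_\tau\le2\sqrt\tau\,\|w\|$. Also $\|Vu_0\|^2=q\beta^2/2$. It follows that $\nu_0(u_0)=0$ and, for $\tau>0$,

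$$2\nu_\tau(u_0)\le\beta^2\min\{32\pi^2\tau/q,\ q/\tau\}.$$

With $\xi=(32\pi^2)^{1/4}\sqrt{\tau/q}$, inequality (4.3) gives

$$\varphi_\tau(u_0)\le7\beta\min\{\xi,1/\xi\}.$$

For fixed $\tau$, the $K$ values of $\xi$ form a geometric progression with ratio $1/2$. So the $K$ angles sum to at most $28\beta$. If a scheme of length $k$ halves every error for all $K$ matrices, summing (4.4) over them gives $K/2\le28\,\Gamma k\beta$. □

Next we show that CG with a classical preconditioner can be much slower than SOR, even for positive definite matrices. For unit diagonal, the SSOR preconditioner is a multiple of $(I+\omega L)(I+\omega L)^T$. The value $\omega=0$ gives the Jacobi preconditioner.

**Theorem 5.2.** *For every $j$ there is a positive definite matrix $E$ with unit diagonal that has the following properties, for $1\times1$ blocks.*

(a) *Twenty-three Gauss–Seidel sweeps halve every error.*

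(b) *For each $\omega\in[0,2]$, some initial error is not halved by $j$ steps of CG preconditioned with $(I+\omega L)(I+\omega L)^T$.*

**Proof.** For $0\le t<1$ let $f(z)=(1-tz)^{-1/2}$, and set $X=\frac12T_K(f)$ and $H=X+X^T$. On the unit circle, $\operatorname{Re}f\ge\frac12$ and $|\operatorname{Im}f|\le\operatorname{Re}f$. Hence $H\succeq\frac12I$, and $|u^*(X-X^T)u|\le u^*Hu$ for complex $u$. This implies $\|H^{-1/2}XH^{-1/2}\|\le1$.

The Gauss–Seidel error matrix for $H$ is the contraction $I-N$, where $N=H^{1/2}(X+\frac12I)^{-1}H^{1/2}$. The preceding bounds give $\|N^{-1}\|\le2$. Define the positive definite matrix

$$E_t=\begin{pmatrix}H&(H/2)^{1/2}\\(H/2)^{1/2}&I\end{pmatrix}.$$

Write $y-y^*=(H^{-1/2}u,\,w)$. After any Gauss–Seidel sweep for $E_t$ we have $w=-u/\sqrt2$, and then $\|y-y^*\|_{E_t}^2=\|u\|^2/2$. The next sweep replaces $u$ by $u-\frac12Nu$. By the parallelogram law,

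$$\|u-\tfrac12Nu\|^2\le\|u\|^2-\tfrac14\|Nu\|^2\le\tfrac{15}{16}\|u\|^2.$$

Since $(15/16)^{11}<1/2$, property (a) holds for every $E_t$ and for every direct sum of such matrices.

Let $\Sigma(t,\omega)$ be the spectrum of $E_t$ after preconditioning. The matrix $E_0$ consists of uncoupled copies of one $2\times2$ matrix. So $\Sigma(0,\omega)\subset[c_0,1/c_0]$ for an absolute constant $c_0>0$.

Choose $R\ge2$ so large that every polynomial of degree at most $j$ with value 1 at 0 has maximum modulus at least $0.9$ on each of the intervals

$$\mathcal J_1=[1/c_0,\,R/16],\qquad\mathcal J_2=[4/R,\,c_0].$$

This is possible by the extremal property of Chebyshev polynomials. Since $f(1)\to\infty$ as $t\to1$, we can fix $K$ and $t_1<1$ with $\|E_{t_1}\|\ge R^3$. As $\|E_0\|<2$, the norm $\Lambda=\|E_t\|$ takes both values $R$ and $R^3$ on $[0,t_1]$. The strictly lower triangular part of $E_t$ satisfies

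$$\|L\|\le\|X\|+\tfrac12+\|H\|^{1/2}\le3\Lambda.$$

If $\omega\le1/R$, take $t$ with $\Lambda=R$. Then $\|I+\omega L\|\le4$, so $\max\Sigma(t,\omega)\ge R/16$.

If $\omega\ge1/R$, take $t$ with $\Lambda=R^3$, and a unit eigenvector $u$ of $E_t$ for $\Lambda$. Then

$$\|(I+\omega L)^Tu\|\ge1+\tfrac12\omega(\Lambda-1)\ge\tfrac12\omega\Lambda.$$

So $\min\Sigma(t,\omega)\le4/(\omega^2\Lambda)\le4/R$.

By continuity of the extreme eigenvalues, for each $\omega$ the union of the sets $\Sigma(t,\omega)$ over $t\in[0,t_1]$ contains $\mathcal J_1$ or $\mathcal J_2$. Let $E$ be the direct sum of the $E_t$ over a fine grid in $[0,t_1]$. Given $\varepsilon>0$, uniform continuity in $(t,\omega)$ lets us choose the grid so that, for each $\omega$, every point of one of the two intervals is within $\varepsilon$ of the preconditioned spectrum of $E$.

For polynomials of degree at most $j$, the derivative near either interval is bounded by a constant times the maximum modulus on that interval. So for small $\varepsilon$, every such polynomial with value 1 at 0 has modulus at least $0.6$ at some eigenvalue. The worst-case relative error of $j$ CG steps equals the minimum, over these polynomials, of the maximum modulus on the spectrum [7]. This proves (b). □

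## 6. Remarks and conclusions

For problem (1.1), an iterate $y$ determines $v=B^T\binom{-P^T}{I}y$, and $\|y-y^*\|_E=\|v-v^*\|$. Step (3) of Algorithm 2.2 enforces the first $n$ equations of $Ax+Bv=b$. Hence

$$\|A_1(x-x^*)\|\le\|W_{11}\|^{1/2}\|y-y^*\|_E.$$

With $1\times1$ blocks, $W$ is neither factored nor inverted. Zero rows of $E$ can be deleted, so the results apply to every feasible problem (1.1). This includes the case $\operatorname{rank}W<m-n$, for which [17] reports only experiments.

The matrix $E$ need not be formed. With $U=W_{12}^T-\frac12PW_{11}$ we have $E=W_{22}-PU^T-UP^T$. Once $P$ and $U$ are stored, a sweep that keeps $P^Ty$ and $U^Ty$ up to date costs $O(\operatorname{nnz}(W_{22})+n(m-n))$ operations. The theorems also apply to the Kaczmarz and multiplicative Schwarz methods with exact subspace solves, which are SOR for semidefinite Gram matrices (see [3] for the former).

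The comparison has the following restrictions.

- The competing sweeps use one ordering and its reverse, with one parameter per sweep.
- A method that computes its combination coefficients from inner products, such as GMRES, is covered only through the stability constant of the coefficients it produces. That constant may be large.
- Theorem 4.4(b) matches the number of sweeps needed to halve the error. It does not claim to match any later superlinear phase of a tuned scheme.
- Theorem 5.1 concerns stable schemes with prescribed coefficients. We do not know whether the factor $\log\log p$ can be removed.

The constants have not been optimized, and we report no numerical experiments. For $p=500\,000$, one has $J=11$ and $\ell=5$.

Within these restrictions, the preference for conjugate gradients over SOR expressed in [5, 17] holds without cyclicity, up to logarithmic factors, provided that the preconditioner is chosen as in Section 2.
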